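# The Optimal Sketching Dimension of Low-Rank Tensor Regression at Every Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many rows an oblivious sketch needs to yield a $(1+\varepsilon)$-approximate solution of $\min_\Theta\|A\Theta-b\|^2$, where $\Theta$ ranges over $p\times\cdots\times p$ tensors of fixed order and CP rank at most $R$. For designs of condition number at most $\kappa$, the answer is, up to constant factors,

$$\frac{Rp}{\varepsilon}+\frac{\min\{R^2\kappa^2,\;Rp\}}{\varepsilon^2}.$$

The lower bound holds for every oblivious sketch and every decoder. The upper bound is attained by the sparse projections of Haupt, Li and Woodruff under their leverage score hypothesis, and by dense sign matrices without it. Their dimension $\widetilde O(Rp/\varepsilon^2)$ is therefore nearly optimal when $\kappa^2\ge p/R$, but can be reduced by a factor $1/\varepsilon$ when $\kappa^2\le\varepsilon p/R$. The main step is a sharp bound on the Gaussian width of the near-optimal solutions. For the exact minimizers, this width is $O(R\kappa)$ times the optimal residual, however large $p$ is. We also treat the Tucker model.

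## 1 Introduction

Let $A\in\mathbb R^{n\times p^D}$ be a matrix whose rows are vectorized $D$-way design tensors, and let $b\in\mathbb R^n$ be a vector of responses. Low-rank tensor regression is the problem

$$\mathrm{OPT}=\inf_{\Theta\in\mathcal S}f(\Theta),\qquad f(\Theta)=\|A\Theta-b\|^2. \tag{1}$$

In the CP model, $\mathcal S$ consists of the tensors $\sum_{r=1}^R\theta_1^{(r)}\circ\cdots\circ\theta_D^{(r)}$ with $\theta_d^{(r)}\in\mathbb R^p$. We regard $D$ as fixed, so the number of parameters has order $k=Rp$. A sketch $\Phi\in\mathbb R^{m\times n}$ replaces $f$ by $\widehat f(\Theta)=\|\Phi A\Theta-\Phi b\|^2$.

Haupt, Li and Woodruff (2017) gave the bound $m=\widetilde O(k/\varepsilon^2)$ for sparse $\Phi$. It requires leverage scores of order at most $k^{-2}$ and contains a logarithm of the condition number $\kappa(A)$. For sub-Gaussian and fast transforms, the results of Zhang and Kileel (2023, 2025) on polynomial images give $\widetilde O(k/\varepsilon^2)$ rows for every design. These analyses preserve the cost of every low-rank tensor within $1\pm\varepsilon$. That guarantee needs $\Omega(k/\varepsilon^2)$ rows even when $\kappa(A)=1$, because $\mathcal S$ contains a $k$-dimensional subspace (Nelson and Nguyen, 2014).

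Finding one good solution may be cheaper. For unconstrained regression in $d$ variables, $O(d/\varepsilon)$ rows suffice (Sarlós, 2006; Clarkson and Woodruff, 2009). The proof uses convexity. A nonconvex problem can have distant minimizers of equal cost, and such ties cause $1/\varepsilon^2$ rates (Lee et al., 1998; Mendelson, 2008). General theory bounds the error through the size of the set of near-minimizers (Koltchinskii, 2006; El Hanchi et al., 2024), but leaves that size to be determined for each model.

The closest sketching results concern two extremes. When $A=I$, low-rank approximation is possible from $O(Rp/\varepsilon)+\mathrm{poly}(R/\varepsilon)$ measurements (Boutsidis et al., 2016; Song et al., 2019). Those sketches act on the modes of $b$, which a general design destroys. For sparse vectors, Mai et al. (2023), building on Price and Woodruff (2011), showed that arbitrary designs are harder to sketch than the identity.

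We find the optimal dimension for (1) at every condition number:

| Condition number | Necessary and sufficient order of $m$ |
|---|---|
| $\kappa^2\le\varepsilon p/R$ | $Rp/\varepsilon$ |
| $\varepsilon p/R\le\kappa^2\le p/R$ | $R^2\kappa^2/\varepsilon^2$ |
| $\kappa^2\ge p/R$ | $Rp/\varepsilon^2$ |

For the lower bound, we stretch one direction of the design by at most $\kappa$. This creates a Grassmannian of minimizers whose dimension has order $\min\{R^2\kappa^2,Rp\}$. For the upper bound, we show that no design creates a substantially wider set of minimizers. All results concern the size of the sketch, and we make no claim about the time needed to minimize $\widehat f$.

**Notation**. Throughout, $D\ge2$ and $1\le R\le p/2$. Constants $c,C$, and those hidden in $\lesssim,\gtrsim,\simeq$, depend only on $D$. We identify tensors with their vectorizations. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\mathbb B$ for the Euclidean unit ball. The mode-$d$ unfolding of $\Theta$ is $\Theta_{(d)}$. For matrices $M=(M_1,\dots,M_D)$, the tensor $M\cdot\Theta$ is obtained by applying $M_d$ in mode $d$ for each $d$. This operation does not increase rank. We let $\mathcal S'$ be the model with side length $2R$ in place of $p$, and put

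$$\mathcal S_\tau=\{\Theta\in\mathcal S: f(\Theta)\le(1+\tau)\mathrm{OPT}\},\qquad \mathcal K=A(\mathcal S-\mathcal S).$$

## 2 Background

**Definition 1** (Conditioning). A design $A$ is *$\kappa$-conditioned* if, for some $\lambda>0$,

$$\|A\|_{\rm op}\le\lambda\kappa\quad\text{and}\quad\|A(\Theta-\Theta')\|\ge\lambda\|\Theta-\Theta'\|\ \text{ for all }\Theta,\Theta'\in\mathcal S.$$

By convention, every design is $\infty$-conditioned.

This includes every $A$ of full column rank with $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)\le\kappa$. It also allows $n<p^D$.

**Definition 2** (Coherence). The *coherence* $\mu(A)$ is the largest leverage score of $A$. Equivalently, it is the largest value of $x_j^2$ over indices $j$ and unit vectors $x$ in the range of $A$.

**Definition 3** (Sparse Johnson–Lindenstrauss Transform). An *SJLT* of column sparsity $s$ has entries $\Phi_{ij}=\sigma_{ij}\chi_{ij}/\sqrt s$. The $\sigma_{ij}$ are independent uniform signs. The pattern $\chi\in\{0,1\}^{m\times n}$ is independent of $\sigma$, has independent columns with exactly $s$ ones each, and satisfies $\mathbb E\chi_{ij}=s/m$.

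**Definition 4** (Width and Talagrand's Functional). For a bounded set $X$ and a standard Gaussian vector $g$, let

$$\mathcal G(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle,\qquad \gamma_2(X)=\inf\,\sup_{x\in X}\sum_{i\ge0}2^{i/2}\,\mathrm{dist}(x,Q_i).$$

The infimum is over sets $Q_i\subset X$ with $|Q_0|=1$ and $|Q_i|\le2^{2^i}$. Distances are Euclidean unless stated otherwise.

Besides textbook inequalities, we use four published results.

**(F1)** (Talagrand, 2005.) We have $\gamma_2(X)\simeq\mathcal G(X)$. A centered process with $\|Z_x-Z_y\|_{\psi_2}\le\lambda\|x-y\|$ satisfies $\mathbb E\sup_{x,y\in X}|Z_x-Z_y|\lesssim\lambda\,\mathcal G(X)$.

**(F2)** (Krahmer et al., 2014, Corollary 3.3 and Theorem 2.4.) Let $\sigma,\sigma'$ be independent Rademacher vectors. Let a set $\mathcal M$ of matrices have Frobenius radius $d_F$, operator-norm radius $d_{\rm op}$, and $\gamma_2$-functional $\gamma$ in operator norm. Then

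$$\mathbb E\sup_{M\in\mathcal M}\big|\|M\sigma\|^2-\|M\|^2\big|\lesssim\gamma^2+d_F\gamma+d_Fd_{\rm op}.$$

Over any bounded set of square matrices $N$, we have $\mathbb E\sup_N|\sigma^\top N\sigma-\operatorname{tr}N|\le4\,\mathbb E\sup_N|\sigma'^\top N\sigma|$.

**(F3)** (Warren, 1968.) A list of $L\ge q$ polynomials of degree at most $\ell$ in $q$ real variables attains at most $(4e\ell L/q)^q$ sign vectors in $\{\pm1\}^L$.

**(F4)** (Szarek, 1982; Pajor, 1998.) There is a universal $c_1>0$ such that, for $t\ge2R$, there are $16^{R(t-R)}$ orthogonal projectors of rank $R$ on $\mathbb R^t$ at pairwise Frobenius distance at least $c_1\sqrt R$.

## 3 Sketching Dimension for CP Decomposition

Our main tool bounds the width of the sublevel sets of (1). Proofs are deferred to the appendices.

**Theorem 1.** Suppose $A$ is $\kappa$-conditioned and $\mathrm{OPT}>0$. For every $0<\tau\le1$,

$$\mathcal G(A\mathcal S_\tau)\lesssim\Big(\sqrt{k\tau}+\min\{R\kappa,\sqrt k\}\Big)\sqrt{\mathrm{OPT}}. \tag{2}$$

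The first term is what a $k$-dimensional linear model would give. The second accounts for nonconvexity and is bounded independently of $p$. For example, let $\tau\to0$ and apply Sudakov's inequality. Then (1) has at most $\exp(CR^2\kappa^2/\delta^2)$ global minimizers whose predictions are pairwise $\delta\sqrt{\mathrm{OPT}}$ apart. The theorem needs no spectral gap and no bound on the CP factors, and the infimum in (1) need not be attained.

### 3.1 Base Case: Rank-1 Matrices

Take $R=1$, $D=2$ and $2\le t\le p$, and let $X$ be the leading $t\times t$ block of $\Theta$. The cost

$$\|\Theta\|^2+\Big(\frac12-\frac1t\Big)(\operatorname{tr}X)^2-2\operatorname{tr}X+2$$

arises from a design with $\kappa(A)^2=t/2$. Its rank-1 minimizers are a fixed multiple of $vv^\top$, where $v$ is any unit vector in $\mathbb R^t$. This set has width of order $\kappa(A)$.

A perturbation of $b$ of size $O(\varepsilon)$ breaks the tie, and an approximate solver must then locate $v$. This takes $\Omega(t)$ bits of information. In the presence of noise, each row of an oblivious sketch supplies only $O(\varepsilon^2)$ bits.

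### 3.2 General Ranks and Orders

Replacing $vv^\top$ by a rank-$R$ projector leads to the lower bound.

**Theorem 2.** There are $c,C>0$ for which the following holds. Let $0<\varepsilon\le c$, $\kappa\ge1$ and $n\ge Cp^D/\varepsilon^2$. Let $\Phi$ be any random $m\times n$ matrix drawn independently of the input. Suppose an algorithm given $(\Phi,A,\Phi b)$ returns $\widehat\Theta\in\mathcal S_\varepsilon$ with probability at least $2/3$, for every $b$ and every $A$ with

$$\kappa(A)\le\kappa,\qquad\mu(A)\le C(p^D+\log n)/n.$$

Then

$$m\gtrsim\frac k\varepsilon+\frac{\min\{R^2\kappa^2,Rp\}}{\varepsilon^2}. \tag{3}$$

The algorithm may read all of $A$ and use unlimited time. For large $n$, the hard designs satisfy the leverage score hypothesis of Haupt et al. (2017).

The hard designs also satisfy $\|\Delta\|^2\le\|A\Delta\|^2\le2\|\Delta\|^2$ for all $\Delta\in\mathcal S-\mathcal S$. Thus a constant condition number on low-rank tensors alone does not remove the $k/\varepsilon^2$ rate, and the unrestricted norm in Definition 1 is needed. The same examples show that the second term of (2) is sharp.

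The matching upper bound is attained by solving the sketched problem directly.

**Theorem 3.** There is $C_0>0$ for which the following holds. Let $0<\varepsilon\le1$, let $A$ be $\kappa$-conditioned, and let $\Phi$ be an SJLT with

$$m\ge C_0\Big(\frac k\varepsilon+\frac{\min\{R^2\kappa^2,k\}}{\varepsilon^2}\Big),\qquad s\ge\min\{m,\;C_0\,\mu(A)\,km\log m\}. \tag{4}$$

For each $b$, with probability at least $0.9$,

$$|\widehat f(\Theta)-f(\Theta)|\le\tfrac18\big(\varepsilon\,\mathrm{OPT}+f(\Theta)-\mathrm{OPT}\big)\quad\text{for all }\Theta\in\mathcal S. \tag{5}$$

On this event, every $\widehat\Theta\in\mathcal S$ with $\widehat f(\widehat\Theta)\le(1+\varepsilon/2)\inf_{\mathcal S}\widehat f$ belongs to $\mathcal S_\varepsilon$.

Since $k=Rp$, the dimensions in (3) and (4) agree with no logarithmic gap. The choice $s=m$ requires no assumption on leverage scores. Under the hypothesis $\mu(A)\lesssim k^{-2}$ of Haupt et al. (2017), it suffices to take $s\simeq(m/k)\log m$. At the optimal dimension this is always $O(\varepsilon^{-2}\log m)$, and it is $O(\varepsilon^{-1}\log m)$ when $\kappa^2\le\varepsilon p/R$.

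## 4 Sketching Dimension for Tucker Decomposition

In the Tucker model, $\mathcal S$ consists of the tensors $(U_1,\dots,U_D)\cdot Y$ with $U_d\in\mathbb R^{p\times R}$ and an arbitrary core $Y\in\mathbb R^{R\times\cdots\times R}$. Equivalently, every unfolding $\Theta_{(d)}$ has rank at most $R$.

**Theorem 4.** Theorems 1, 2 and 3 hold for the Tucker model with $k=Rp+R^D$.

The optimal dimension is therefore of order

$$\frac{Rp+R^D}{\varepsilon}+\frac{\min\{R^2\kappa^2,Rp\}}{\varepsilon^2}$$

whenever $R^{D-1}\le p$ or $\kappa^2\le p/R$. This covers the whole range $R^D\le p/2$ considered by Haupt et al. (2017). When both conditions fail, (3) and (4) remain valid but need not match.

# A Proof of Theorem 1

Since $\mathcal S$ is a cone, we may rescale $b$ so that $\mathrm{OPT}=1$. Put $T=\mathcal S_\tau$. Distances and diameters within $T$ refer to $\|A(\Theta-\Theta')\|$. The diameter of $T$ is at most $2\sqrt2\le3$.

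The cone $\mathcal K$ is the image of a polynomial map of degree at most $D+1$ in $O(k)$ variables. Lemma 1 in Appendix E and Dudley's entropy integral give

$$\mathcal G(\mathcal K\cap\varrho\mathbb B)\lesssim\varrho\sqrt k\qquad(\varrho>0). \tag{6}$$

Hence $\mathcal G(AT)\lesssim\sqrt k$. It remains to prove $\mathcal G(AT)\lesssim R\kappa+\sqrt{k\tau}$ for finite $\kappa$. Rescale $A$ so that $\lambda=1$ in Definition 1.

The idea is that averaging well-separated points of $T$ lowers the cost. If there are too many such points, some weighted average is almost of low rank, which contradicts $\mathrm{OPT}=1$. Barak et al. (2017) also use reweighting to obtain a nearly rank-1 mean.

**Part 1: Frames and cores.** Fix $\Theta^\circ\in T$. For each $d$, choose $U_d\in\mathbb R^{p\times R}$ with orthonormal columns whose span contains the columns of $\Theta^\circ_{(d)}$. For each $\Theta\in T$, extend $U_d$ to $V_d=V_d(\Theta)\in\mathbb R^{p\times2R}$, with orthonormal columns whose span also contains the columns of $\Theta_{(d)}$. Write $V=(V_1,\dots,V_D)$, and define

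$$Y=V^\top\cdot\Theta\in\mathcal S',\qquad Y^\circ=V^\top\cdot\Theta^\circ,\qquad\Gamma=Y-Y^\circ.$$

The tensor $Y^\circ$ does not depend on $\Theta$, and it is supported on the first $R$ indices of each mode. Moreover,

$$\Theta=V\cdot Y,\qquad\Theta-\Theta^\circ=V\cdot\Gamma,\qquad\|\Gamma\|=\|\Theta-\Theta^\circ\|\le3.$$

**Part 2: Halving the diameter.** Set $c=1/(3200D^2)$. Let $B\subset T$ have diameter at most $\delta$, where $128\tau\le\delta^2\le9$. Fix $\Theta^*\in B$ and put $G=A^\top(A\Theta^*-b)$, so that $\|G\|\le\sqrt2\kappa$.

Suppose that $B'\subset B$ satisfies the following for all $\Theta,\Theta'\in B'$ and all $d$:

- **(i)** $Y(\Theta)$ and $Y(\Theta')$ lie in the same class of Lemma 3, with $\eta=c\delta^2/\kappa$.
- **(ii)** $\|(V_d(\Theta)-V_d(\Theta'))^\top V_d(\Theta^*)\|_{\rm op}\le\delta$.
- **(iii)** $\|(V_d(\Theta)-V_d(\Theta'))^\top G_{(d)}\|\le c\delta$.

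*Claim.* The set $B'$ can be partitioned into at most $\exp(CR^2\kappa^2)$ sets of diameter at most $\delta/2$.

It suffices to bound the size of a $\delta/4$-separated set $X\subset B'$. Apply Lemma 2 with $\beta=2R\kappa^2/c^2$ to the map $\Theta\mapsto V(\Theta)$, whose squared norm is $2DR$. This gives a distribution $\nu$ on $X$ with

$$\mathrm{Ent}(\nu)\ge\log|X|-\beta DR. \tag{7}$$

In this part, expectations and bars denote averages under $\nu$. Summing the covariance bound over the $2R$ columns of $V_d$ and over the columns of $Z_{(d)}$ gives, for every fixed tensor $Z$,

$$\mathbb E\|(V_d-\bar V_d)^\top Z_{(d)}\|^2\le\frac{2R}\beta\|Z\|^2=\frac{c^2}{\kappa^2}\|Z\|^2. \tag{8}$$

By (i), there is $\widetilde Y\in\mathcal S'$ with $\|\widetilde Y-\bar Y\|\le\eta$. Define

$$\widetilde\Theta=\bar V\cdot\widetilde Y\in\mathcal S,\qquad E=\bar\Theta-\widetilde\Theta.$$

Each $\bar V_d$ is a contraction whose first $R$ columns are $U_d$. Hence $\bar V\cdot Y^\circ=\Theta^\circ$, and

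$$E=\bar V\cdot(\bar Y-\widetilde Y)+\mathbb E[V\cdot\Gamma-\bar V\cdot\Gamma].$$

Replace one $V_d$ at a time by its mean. This writes $V\cdot\Gamma-\bar V\cdot\Gamma$ as a sum of $D$ tensors. The $d$-th has mode-$d$ unfolding $(V_d-\bar V_d)(N_d)_{(d)}$, where

$$\begin{aligned}N_d&=(\bar V_1,\dots,\bar V_{d-1},I,V_{d+1},\dots,V_D)\cdot\Gamma\\&=(\bar V_1V_1^\top,\dots,\bar V_{d-1}V_{d-1}^\top,V_d^\top,I,\dots,I)\cdot(\Theta-\Theta^\circ).\end{aligned}$$

We show that $N_d$ lies within $4D\delta$ of a nonrandom tensor. In the last expression, replace $\Theta-\Theta^\circ$ by $\Theta^*-\Theta^\circ=V(\Theta^*)\cdot\Gamma(\Theta^*)$. This changes it by at most $\|\Theta-\Theta^*\|\le\delta$. The result depends on $\Theta$ only through the contractions $V_j(\Theta)^\top V_j(\Theta^*)$ for $j\le d$. By (ii), replacing these by their values at one fixed point of $X$ changes it by at most $D\delta\|\Gamma(\Theta^*)\|\le3D\delta$.

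The nonrandom tensor contributes nothing to $E$, since $V_d-\bar V_d$ has mean zero. Therefore, for every $Z$,

$$|\langle Z,E\rangle|\le\eta\|Z\|+4D\delta\sum_{d=1}^D\mathbb E\|(V_d-\bar V_d)^\top Z_{(d)}\|. \tag{9}$$

Put $c'=5D^2c$. Taking the supremum over unit $Z$ and using (8) gives $\|E\|\le c'\delta/\kappa$, and so $\|AE\|\le c'\delta$. Taking $Z=G$ and using (iii) gives $|\langle G,E\rangle|\le c'\delta^2$. Since $\|A(\bar\Theta-\Theta^*)\|\le\delta$,

$$1\le f(\widetilde\Theta)=f(\bar\Theta)-2\langle G,E\rangle-2\langle A(\bar\Theta-\Theta^*),AE\rangle+\|AE\|^2\le f(\bar\Theta)+5c'\delta^2.$$

Let $v=\mathbb E\|A(\Theta-\bar\Theta)\|^2$. We also have $f(\bar\Theta)=\mathbb Ef(\Theta)-v\le1+\tau-v$. As $5c'=1/128$, it follows that $v\le\delta^2/64$.

Two independent samples from $\nu$ have mean squared distance $2v\le\delta^2/32$. By separation, they coincide with probability at least $1/2$, so some atom of $\nu$ has mass at least $1/2$. Thus $\mathrm{Ent}(\nu)\le\log2+\frac12\log|X|$. With (7), this gives $\log|X|\le2\log2+2\beta DR\lesssim R^2\kappa^2$ and proves the claim.

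**Part 3: Nested partitions.** Enforcing (iii) with a separate net at each scale would lose a logarithm. We avoid this by decomposing $G$ into increments and using one admissible sequence per increment at all finer scales.

Let $\delta_l=3\cdot2^{-l}$, and let $L$ be the least $l\ge0$ with $\delta_l^2<128\tau$. We construct nested finite partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots,\mathcal P_L$, where the cells of $\mathcal P_l$ have diameter at most $\delta_l$. Write $B_l(\Theta)$ for the cell of $\mathcal P_l$ containing $\Theta$.

Once a cell $B\in\mathcal P_j$ has been constructed, choose $\Theta_B\in B$ and put $G_B=A^\top(A\Theta_B-b)$. Let $H_B=G_B-G_{B^-}$, where $B^-$ is the parent of $B$. At the root, let $H_B=G_B$. In both cases $\|H_B\|\le6\kappa2^{-j}$. Define

$$h_B(\Theta)=\big(V_d(\Theta)^\top(H_B)_{(d)}\big)_{d\le D},\qquad\Theta\in B.$$

With standard Gaussian matrices $g_d\in\mathbb R^{2R\times p^{D-1}}$, the Cauchy–Schwarz inequality gives

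$$\mathcal G(h_B(B))\le\sum_d\sqrt{2R}\;\mathbb E\|(H_B)_{(d)}g_d^\top\|\le2DR\|H_B\|.$$

By (F1), there are sets $Q_{B,i}$ with $|Q_{B,i}|\le2^{2^i}$ such that

$$\sum_{i\ge0}2^{i/2}\,\mathrm{dist}(h_B(\Theta),Q_{B,i})\lesssim R\kappa2^{-j}\quad\text{for all }\Theta\in B. \tag{10}$$

For $l\ge j$, put $u_{jl}=\frac c8\delta_l2^{-j/2}$. Let $i_{jl}(\Theta)$ be the least $i$ with $\mathrm{dist}(h_B(\Theta),Q_{B,i})\le u_{jl}$. The *$(j,l)$-label* of $\Theta$ consists of this $i$ and a point of $Q_{B,i}$ nearest to $h_B(\Theta)$. Give the label weight $2^{-2^{i+1}}$. For fixed $B$ and $l$, the weights of all labels sum to at most $\sum_i2^{-2^i}\le1$.

If $i_{jl}(\Theta)=i\ge1$, then $u_{jl}<\mathrm{dist}(h_B(\Theta),Q_{B,i-1})$. The sum of $u_{jl}$ over such $l$ is at most twice that distance. The indices $l$ with $i_{jl}(\Theta)=0$ contribute at most $2u_{jj}$. Thus (10) gives $\sum_{l\ge j}u_{jl}2^{i_{jl}(\Theta)/2}\lesssim R\kappa2^{-j}$, that is,

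$$\sum_{l\ge j}\delta_l\,2^{i_{jl}(\Theta)/2}\lesssim R\kappa\,2^{-j/2}. \tag{11}$$

We now refine a cell $B\in\mathcal P_l$ with $l<L$, taking $\Theta^*=\Theta_B$ and $\delta=\delta_l$.

1. Split $B$ according to the $(j,l)$-labels for $j=0,\dots,l$. The tensor $G_B$ is the sum of the increments $H$ over $B$ and its ancestors, and $\sum_j2u_{jl}\le c\delta_l$. So (iii) holds on each piece.
2. Split each piece so that (i) and (ii) hold. By Lemma 3 and the volume bound (18), the logarithm of the number of parts is $O(R^2(1+l+\log\kappa))$.
3. Split each part by the claim in Part 2.

The resulting cells have diameter at most $\delta_{l+1}$. Steps 2 and 3 together cut a piece into at most $e^{a_l}$ cells, where $a_l=CR^2(\kappa^2+l)$. Give each new cell a weight $w$ equal to $e^{-a_l}$ times the product of its $l+1$ label weights. The children of any cell then have total weight at most one. By (11), every $\Theta\in T$ satisfies

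$$\sum_{l<L}\delta_l\sqrt{\log\frac1{w(B_{l+1}(\Theta))}}\lesssim\sum_{l<L}\delta_l\Big(\sqrt{a_l}+\sum_{j\le l}2^{i_{jl}(\Theta)/2}\Big)\lesssim R\kappa. \tag{12}$$

**Part 4: Bounding the width.** Let $W(B)$ be the product of the weights of $B$ and its ancestors, with weight one at the root. These products sum to at most one on each level. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $u>0$. By a union bound, with probability at least $1-e^{-u}$, every $l<L$ and $B\in\mathcal P_{l+1}$ satisfy

$$\langle g,A(\Theta_B-\Theta_{B^-})\rangle\le\delta_l\sqrt{2\big(\log(1/W(B))+l+1+u\big)}.$$

Sum this along the cells containing $\Theta$. Subadditivity of the square root, the bound $\sum_{l\ge j}\delta_l\le2\delta_j$, and (12) show that the sum is $O(R\kappa+\sqrt u)$. Integrating over $u$ gives

$$\mathcal G(\{A\Theta_B:B\in\mathcal P_L\})\lesssim R\kappa.$$

Finally, $A(\Theta-\Theta_{B_L(\Theta)})$ lies in $\mathcal K\cap\delta_L\mathbb B$, whose width is $O(\sqrt{k\tau})$ by (6). This proves (2). □

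# B Proof of Theorem 2

**Part 1: Reduction to testing.** We use Fano's inequality, as Pilanci and Wainwright (2016) do for sketched least squares. Put $P=p^D$, and let $A_0\in\mathbb R^{P\times P}$ be invertible with $\kappa(A_0)\le\kappa$.

Let $y_0,y_1,\dots,y_M\in\mathbb R^P$, with $M\ge16$, satisfy $\|y_i\|\le2$ and $\|y_i-y_0\|\le\zeta$. Put $f_i(\Theta)=\|A_0\Theta-y_i\|^2$. Suppose that the sets

$$\mathcal D_i=\{\Theta\in\mathcal S:f_i(\Theta)\le\inf_{\mathcal S}f_i+30\varepsilon\},\qquad1\le i\le M,$$

are disjoint. We show that

$$m\ge\frac{\log M}{2\zeta^2}. \tag{13}$$

Independently draw a uniform index $\iota\in\{1,\dots,M\}$, a Haar-distributed $O\in\mathbb R^{n\times P}$ with orthonormal columns, and $z\sim N(0,I_n/n)$. Use the input

$$A=OA_0,\qquad b=Oy_\iota+z.$$

Then $\kappa(A)\le\kappa$. If $C$ is large enough, each of the following holds with probability at least $0.99$:

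$$\|z\|^2\le2,\qquad\|O^\top z\|\le\varepsilon,\qquad\mu(A)\le C(P+\log n)/n.$$

The first two follow from the Chebyshev and Markov inequalities. For the third, each leverage score is distributed as the squared norm of $P$ coordinates of a uniform unit vector. Concentration on the sphere and a union bound apply.

Suppose these events hold and the algorithm succeeds. We have

$$f(\Theta)=\|A_0\Theta-y_\iota-O^\top z\|^2+\|z-OO^\top z\|^2,\qquad\mathrm{OPT}\le\|b\|^2\le12.$$

Let $\alpha=(\inf_{\mathcal S}f_\iota)^{1/2}\le2$. Then

$$\|A_0\widehat\Theta-y_\iota-O^\top z\|^2\le(\alpha+\varepsilon)^2+12\varepsilon\le\alpha^2+17\varepsilon.$$

Consequently $f_\iota(\widehat\Theta)\le(\sqrt{\alpha^2+17\varepsilon}+\varepsilon)^2\le\alpha^2+30\varepsilon$, so $\widehat\Theta\in\mathcal D_\iota$. The algorithm therefore identifies $\iota$ with probability at least $2/3-0.03>1/2$.

The pair $(\Phi,O)$ is independent of $\iota$. By Fano's inequality, the mutual information between $\iota$ and $\Phi b$, given $(\Phi,O)$, is at least $\frac12\log M-\log2\ge\frac14\log M$.

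Let $\Pi_\Phi$ project onto the row space of $\Phi$. Given $(\Phi,O)$, the Kullback–Leibler divergence of $\Phi(Oy_i+z)$ from $\Phi(Oy_0+z)$ is $\frac n2\|\Pi_\Phi O(y_i-y_0)\|^2$. Its average over $O$ is at most $m\zeta^2/2$. Mutual information is at most the average divergence from any reference law, so (13) follows.

**Part 2: The term $k/\varepsilon$.** The model contains a linear subspace of dimension $q\ge k/2$. In the CP model, take the tensors $X\circ e_1\circ\cdots\circ e_1$ where $X\in\mathbb R^{p\times p}$ is supported on its first $R$ columns.

Let $A_0=I$, $y_0=0$ and $\zeta=200\sqrt\varepsilon\le2$. By volume comparison, the ball of radius $\zeta$ in this subspace contains $16^q$ points $y_i$ at pairwise distance at least $\zeta/16>2\sqrt{30\varepsilon}$. Each $f_i$ has infimum zero, so the $\mathcal D_i$ are disjoint. Now (13) gives $m\gtrsim k/\varepsilon$.

**Part 3: The term with $\kappa$.** Mai et al. (2023) use a heavily weighted all-ones row to constrain sparse vectors. We use the trace in its place, with a weight matched to the size of the block. Let

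$$t=\min\{p,\lfloor2R\kappa^2\rfloor\}\ge2R,\qquad\kappa_0=\sqrt{t/(2R)}\in[1,\kappa].$$

Identify a $t\times t$ matrix with the tensor that carries it in the positions $(i,j,1,\dots,1)$, $i,j\le t$, and is zero elsewhere. Let $J=I_t/\sqrt t$. Let $A_0$ multiply $J$ by $\kappa_0$ and fix the orthogonal complement of $J$.

Take the projectors $\Pi_i$ from (F4), and put $W_i=\Pi_i/\sqrt R$. These are unit tensors in $\mathcal S$ at pairwise distance at least $c_1$. Set

$$y_0=\sqrt2J,\qquad y_i=y_0+\zeta A_0^{-1}W_i,\qquad\zeta=300\varepsilon/c_1^2.$$

For small $\varepsilon$ we have $\zeta\le1/2$, so $\|y_i-y_0\|\le\zeta$ and $\|y_i\|\le2$.

For $\Theta\in\mathcal S$, let $X$ be its $t\times t$ block in these positions. Put $\rho=\|X\|$ and $u=\operatorname{tr}X/\sqrt R$. Since $X$ is a submatrix of $\Theta_{(1)}$, it has rank at most $R$, and hence $u\le\rho$. With $a=\frac12-\frac Rt\in[0,\frac12)$,

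$$f_i(\Theta)=\|\Theta\|^2+au^2-2u-2\zeta\langle X,W_i\rangle+\|y_i\|^2.$$

Let $\rho_*=(1+\zeta)/(1+a)\ge2/3$. Expanding the squares verifies that

$$\begin{aligned}f_i(\Theta)-\|y_i\|^2+(1+a)\rho_*^2={}&(\|\Theta\|^2-\rho^2)+(\rho-\rho_*)^2+a(u-\rho_*)^2\\&+2(\rho_*-\zeta)(\rho-u)+2\zeta(\rho-\langle X,W_i\rangle).\end{aligned} \tag{14}$$

All five terms on the right are nonnegative, and all vanish at $\Theta=\rho_*W_i$. Their sum is therefore $f_i(\Theta)-\inf_{\mathcal S}f_i$.

Suppose $\Theta\in\mathcal D_i$ and $30\varepsilon\le1/36$. The second term forces $\rho\ge1/2$. The last term equals $\zeta\rho\|X/\rho-W_i\|^2$, so

$$\|X/\rho-W_i\|^2\le60\varepsilon/\zeta<c_1^2/4.$$

The $\mathcal D_i$ are thus disjoint, and (13) gives

$$m\gtrsim R(t-R)/\varepsilon^2\gtrsim\min\{R^2\kappa^2,Rp\}/\varepsilon^2.$$

Together with Part 2, this proves (3). □

We also verify the two assertions made after Theorem 2. For $\Delta\in\mathcal S-\mathcal S$, the block has rank at most $2R$. Hence $\langle J,\Delta\rangle^2\le(2R/t)\|\Delta\|^2$, which gives $\|\Delta\|^2\le\|A_0\Delta\|^2\le2\|\Delta\|^2$.

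Next, take $\zeta=0$ in (14). The instance $(A_0,y_0)$ has $\mathrm{OPT}=2-1/(1+a)\in[1,4/3]$, and every $\rho_*W_i$ is a minimizer. By Sudakov's inequality, their predictions have width $\gtrsim\sqrt{Rt}\ge\min\{R\kappa,\sqrt{Rp}\}$.

# C Proof of Theorem 3

Write $\Lambda(x,y)=\langle\Phi x,\Phi y\rangle-\langle x,y\rangle$. Implicit constants in this proof do not depend on $C_0$.

**Part 1: The sparsity pattern.** Following Bourgain et al. (2015), write $\Phi x=M_x\sigma$. Here $M_x$ is block diagonal, and its $i$-th block is the row $(\chi_{ij}x_j/\sqrt s)_{j\le n}$. It is linear in $x$, and

$$\operatorname{tr}(M_x^\top M_y)=\langle x,y\rangle,\qquad\|M_x\|_{\rm op}^2=\max_i\frac1s\sum_j\chi_{ij}x_j^2\le\|x\|^2.$$

Let $\mathcal E$ be the event that $\|M_x\|_{\rm op}\le4\|x\|/\sqrt m$ for all $x\in\mathcal K-\mathcal K$. It depends only on $\chi$, and it always holds if $s=m$.

Otherwise, Lemma 1 provides an $m^{-1/2}$-net of the unit vectors of $\mathcal K-\mathcal K$, of size $\exp(O(k\log m))$. For a net point $x$ and a row $i$, the sum $\sum_j\chi_{ij}x_j^2$ has mean $s/m$ and independent terms in $[0,\mu(A)]$. By the Chernoff bound, it exceeds $6s/m$ with probability at most $2^{-6s/(m\mu(A))}$.

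By (4) and a union bound, with probability at least $0.99$ every net point has $\|M_x\|_{\rm op}\le\sqrt{6/m}$. Passing from the net to all unit vectors adds at most $m^{-1/2}$. Hence $\mathbb P(\mathcal E)\ge0.99$.

**Part 2: Deviations on a fixed set.** Let $0\in X\subset\mathcal K\cap3\mathbb B$, put $w=\mathcal G(X)$, and fix $r\in\mathbb R^n$ with $\|r\|^2\le2$. We claim that

$$\mathbb E\,1_{\mathcal E}\sup_{x\in X}|\Lambda(x,x)|\lesssim\frac{w^2}m+\frac w{\sqrt m},\qquad\mathbb E\,1_{\mathcal E}\sup_{x\in X}|\Lambda(x,r)|\lesssim\frac w{\sqrt m}. \tag{15}$$

Fix a pattern in $\mathcal E$. By (F1), the family $\{M_x:x\in X\}$ has $\gamma\lesssim w/\sqrt m$. Also $d_F\le3$, and $d_{\rm op}\lesssim w/\sqrt m$ because $0\in X$ implies $\sup_X\|x\|\lesssim w$. The first bound follows from (F2).

For the second, the decoupling inequality in (F2) reduces the task to bounding $\mathbb E\sup_X|\langle M_x\sigma',M_r\sigma\rangle|$. Given $\sigma$, this process vanishes at zero and has sub-Gaussian increments with constant $O(\|M_r\sigma\|/\sqrt m)$. Apply (F1) and $\mathbb E\|M_r\sigma\|\le\|r\|$.

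Finally, independence of the signs and of the columns gives

$$\mathbb E\,\Lambda(r,r)^2=\frac2{s^2}\sum_{i=1}^m\sum_{j\ne j'}\Big(\frac sm\Big)^2r_j^2r_{j'}^2\le\frac8m. \tag{16}$$

**Part 3: Summing over sublevel sets.** Suppose first that $\mathrm{OPT}>0$, and normalize it to one. Fix $\Theta^\circ\in\mathcal S_\varepsilon$ and let $r=A\Theta^\circ-b$. With $x=A(\Theta-\Theta^\circ)$,

$$\widehat f(\Theta)-f(\Theta)=\Lambda(x,x)+2\Lambda(x,r)+\Lambda(r,r). \tag{17}$$

Let $\tau_j=\min\{2^j\varepsilon,1\}$ for $0\le j\le\lceil\log_2(1/\varepsilon)\rceil$. By Theorem 1 and (4), the width $w_j$ of $A(\mathcal S_{\tau_j}-\Theta^\circ)$ satisfies $w_j/\sqrt m\lesssim\sqrt{\varepsilon\tau_j/C_0}$. Hence (15)–(17) give

$$\mathbb E\,1_{\mathcal E}\sum_j\frac1{\tau_j}\sup_{\mathcal S_{\tau_j}}|\widehat f-f|\lesssim C_0^{-1/2}\sum_j\sqrt{\varepsilon/\tau_j}\lesssim C_0^{-1/2}.$$

Apply (15) also to $X=\mathcal K\cap\mathbb B$, whose width is $O(\sqrt k)$. For large $C_0$, Markov's inequality shows that both of the following hold with probability at least $0.9$:

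- **(a)** $\sup_{\mathcal S_{\tau_j}}|\widehat f-f|\le\tau_j/16$ for every $j$.
- **(b)** $|\Lambda(x,x)|$, $|\Lambda(x,r)|$ and $|\Lambda(r,r)|$ are at most $1/128$ for every $x\in\mathcal K\cap\mathbb B$.

Let $\Theta\in\mathcal S$ and $\omega=f(\Theta)-1$. If $\omega\le1$, the first $j$ with $\omega\le\tau_j$ has $\tau_j\le\max\{\varepsilon,2\omega\}$, so (a) gives (5). If $\omega>1$, then $\|x\|+1\le\sqrt{1+\omega}+\sqrt2+1\le4\sqrt\omega$. By (b), (17) and homogeneity, the error is at most $(\|x\|+1)^2/128\le\omega/8$.

If $\mathrm{OPT}=0$, every residual $A\Theta-b$ lies in the closure of $\mathcal K$. The bound on $\Lambda(x,x)$ in (b), which does not involve $r$, then gives (5).

For the last assertion, (5) implies $\inf_{\mathcal S}\widehat f\le(1+\varepsilon/8)\mathrm{OPT}$. Applying (5) at $\widehat\Theta$ yields

$$\tfrac78\big(f(\widehat\Theta)-\mathrm{OPT}\big)\le\big[(1+\tfrac\varepsilon2)(1+\tfrac\varepsilon8)-1+\tfrac\varepsilon8\big]\mathrm{OPT}\le\tfrac{13}{16}\,\varepsilon\,\mathrm{OPT}.$$

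Thus $\widehat\Theta\in\mathcal S_\varepsilon$. □

# D Proof of Theorem 4

Appendices A–C use only the following properties of the model.

1. It is a cone containing the tensors of CP rank at most $R$. It is preserved by the maps $\Theta\mapsto M\cdot\Theta$ between formats, and its unfoldings have rank at most $R$.
2. It is the image of a polynomial map of degree at most $D+1$ in $O(k)$ variables.
3. It contains a linear subspace of dimension at least $k/2$.
4. It satisfies Lemma 3.

For the Tucker model, the first two follow from the definition. For the third, take the larger of the $Rp$-dimensional subspace from Appendix B and the $R^D$-dimensional space of tensors supported on $\{1,\dots,R\}^D$. Lemma 3 is proved below for both models. □

# E Intermediate Results

The first lemma combines Warren's bound with the random separation argument of Dudley (1978). Zhang and Kileel (2023) give a related bound that also depends on the ambient dimension.

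**Lemma 1.** Let $F:\mathbb R^q\to\mathbb R^N$ be a polynomial map of degree at most $\ell$, and let $0<\eta\le\varrho$. If $M$ points of its image lie in a ball of radius $\varrho$ and are $\eta$-separated, then $\log M\lesssim q\log(2\ell\varrho/\eta)$.

*Proof.* Translate and rescale $F$ so that the ball is $\mathbb B$. For two of the points $x,y$, the angle between $(x,1)$ and $(y,1)$ has sine at least $\|x-y\|/2$. A standard Gaussian functional on $\mathbb R^{N+1}$ therefore gives them opposite signs with probability at least $\eta/7$.

By a union bound, some $L=q+\lceil14\eta^{-1}\log M\rceil$ functionals separate all pairs and vanish at none of the points. Compose them with $(F,1)$ and apply (F3) to get $M\le(4e\ell L/q)^q$. For $u=q^{-1}\log M$, this gives

$$e^u\le56e\ell(1+u)/\eta\le112e\ell\,e^{u/2}/\eta,$$

which proves the bound. □

The next lemma is a finite variational form of the principle that a limited loss of entropy makes all covariances small; see Eldan (2020).

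**Lemma 2.** Let $X$ be a nonempty finite set, let $\phi:X\to\mathbb R^N$ satisfy $\|\phi\|^2\le\varrho$, and let $\beta>0$. There is a distribution $\nu$ on $X$ whose Shannon entropy and covariance satisfy

$$\mathrm{Ent}(\nu)\ge\log|X|-\beta\varrho/2,\qquad\mathrm{Cov}_\nu(\phi)\preceq I/\beta.$$

*Proof.* Let $\nu$ maximize $\mathrm{Ent}(\nu)+\frac\beta2\|\mathbb E_\nu\phi\|^2$. Comparison with the uniform distribution gives the first bound.

For a unit vector $z$, put $h=\langle z,\phi-\mathbb E_\nu\phi\rangle$ and $v=\mathbb E_\nu h^2$. For small $|t|$, the measure $(1+th)\nu$ is a probability distribution. The second derivative of the objective at $t=0$ is

$$-v+\beta\|\mathbb E_\nu[h\phi]\|^2\ge-v+\beta v^2.$$

This derivative is nonpositive, so $v\le1/\beta$. □

We also use the standard volume bound in the space of $2R\times2R$ matrices. The contractions can be partitioned into at most

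$$(1+4/\xi)^{4R^2} \tag{18}$$

sets of operator-norm diameter at most $\xi$.

**Lemma 3.** Let $0<\eta\le1$, and let $Y^\circ$ be a tensor of side length $2R$. In either model, the set $\{Y\in\mathcal S':\|Y-Y^\circ\|\le3\}$ can be partitioned into at most $\exp(CR^2\log(2/\eta))$ classes with the following property: every convex combination of members of one class is within distance $\eta$ of a point of $\mathcal S'$.

*Proof.* In the CP model, $\mathcal S'$ is a polynomial image of degree $D$ in $2DR^2$ variables. Lemma 1 gives the required number of classes of diameter at most $\eta$. A convex combination is then within $\eta$ of any member of its class.

In the Tucker model, choose for each $Y$ rank-$R$ orthogonal projectors $P_d$ with $P_dY_{(d)}=Y_{(d)}$. Use (18) to form classes on which each $P_d$ varies by at most $\xi=\eta/(12D)$ in operator norm. For a finitely supported distribution on one class,

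$$(I-\bar P_d)\bar Y_{(d)}=\mathbb E\big[(P_d-\bar P_d)(Y-\bar Y)_{(d)}\big],$$

and the right side has norm at most $6\xi$.

Let $Q_d$ project onto the top $R$ eigenvectors of $\bar P_d$. By Weyl's inequality, the other eigenvalues are at most $\xi\le1/2$. Hence $\|(I-Q_d)\bar Y_{(d)}\|\le12\xi$. The tensor $(Q_1,\dots,Q_D)\cdot\bar Y$ belongs to $\mathcal S'$ and lies within $12D\xi=\eta$ of $\bar Y$. □
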